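# The Approximate Rank of Multivariate Convex Functions: Upper Bounds, Lower Bounds, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fixed basis functions are needed to approximate every convex Lipschitz function on the $d$-dimensional ball to uniform error $\delta$. This approximate rank governs omniprediction for regression, and its order was known only for $d=1$. We show that it is $\delta^{-\max\{2d/3,\,d-1\}}$ up to logarithms in every fixed dimension. Our upper and lower bounds agree up to constants for $d\le2$ and up to one logarithmic factor for $d\ge 3$. The lower bounds hold already for single ReLU units. We also find the exact order of the approximate factorization norm. As applications, we count the statistics needed to make decisions under all convex losses, and we find the exact minimax rate of non-interactive locally private convex optimization in every fixed dimension.

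## 1 Introduction

Many learning procedures must summarize a distribution before they know which function will be integrated against it. Examples include omniprediction [11], forecasting for unknown decision makers [18], and private learning in one round [20]. A common solution is to fix functions $s_1,\dots,s_m$ such that every function of interest has an expansion

$$f(x)\approx\sum_{i=1}^m a_i(f)\,s_i(x).$$

The $m$ numbers $\mathbb E s_i(X)$ then determine every $\mathbb Ef(X)$ approximately. When these numbers are observed with noise, the norms in the expansion matter more than its length. This leads to two measures of complexity.

**Definition 1.** Let $\mathcal F$ be a class of functions on the closed unit ball $B\subset\mathbb R^d$.

- The *approximate rank* $\operatorname{rank}_\delta(\mathcal F)$ is the least dimension of a space $V$ of bounded Borel functions such that $\min_{g\in V}\|f-g\|_\infty\le\delta$ for all $f\in\mathcal F$.
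- The *approximate factorization norm* $\gamma_\delta(\mathcal F)$ is the infimum of all $\gamma$ for which there are maps $u,v$ into a Hilbert space with $\|u(f)\|\le\gamma$, $\|v(x)\|\le1$ and $|f(x)-\langle u(f),v(x)\rangle|\le\delta$ for all $f\in\mathcal F$ and $x\in B$.

We consider the convex functions and their subclass of *hinges*, or ReLU units:

$$\mathcal C_d\triangleq\{f:B\to\mathbb R \mid f\text{ convex, 1-Lipschitz, } |f(0)|\le1\},$$
$$\mathcal H_d\triangleq\{x\mapsto(\langle w,x\rangle-b)_+\mid \|w\|=1,\ |b|\le1\}.$$

Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [11] showed that $\operatorname{rank}_\delta(\mathcal C_1)$ is $\delta^{-2/3}$ up to logarithms, well below the $\delta^{-1}$ given by a grid. Their proof writes a univariate convex function as an affine function plus a nonnegative combination of hinges. For $d\ge2$ there is no comparable generating family, since the extremal convex functions are dense among all convex functions [3, 12]. To our knowledge the multivariate approximate rank has remained open.

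### 1.1 Summary of Contributions

1. Theorem 2 gives upper bounds on the rank and factorization norm of $\mathcal C_d$. They rest on Proposition 1, a multiscale estimate that replaces the decomposition into hinges.

2. Theorem 3 gives lower bounds for $\mathcal H_d$. The two theorems identify the exponent of the rank as $\max\{2d/3,d-1\}$ and determine the factorization norm up to constants. For $d\ge3$ the rank bounds differ by a factor $\log(1/\delta)$, which we do not remove.

3. Proposition 2 shows that the rank counts the expectations from which one can act near-optimally under every convex loss, even with nonlinear post-processing.

4. Theorem 4 determines the minimax rate of non-interactive locally private convex optimization. The absence of interaction costs a constant factor for $d\le2$, the square root of a logarithm for $d=3$, and a polynomial factor for $d\ge4$.

Proofs appear in the appendices.

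## 2 Background

The dimension $d$ is fixed. Constants denoted $c,C$ or hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$, and $\delta$ is assumed smaller than such a constant. Norms without a subscript are Euclidean. We write $\mu$ for the uniform probability measure on $B$ and $\mathbb E_w$ for the average over a uniform $w\in\mathbb S^{d-1}$. Our rates are

$$\Gamma_d(\delta)\triangleq\begin{cases}1&d\le2\\ \log(1/\delta)&d=3\\ \delta^{-(d-3)/2}&d\ge4,\end{cases}\qquad
r_d(\delta)\triangleq\begin{cases}\delta^{-2d/3}&d\le2\\ \delta^{-2}\log^2(1/\delta)&d=3\\ \delta^{-(d-1)}&d\ge4.\end{cases}$$

We use the following extension of the width estimates of Kashin [14] and of Garnaev and Gluskin [10].

**Theorem 1** (Carl and Pajor [4]). *Let $v_1,\dots,v_M$ lie in the unit ball of a Euclidean space $H$, and let $1\le m\le M$. There is a subspace $E\subset\mathbb R^M$ of dimension at most $m$ such that, for all $u\in H$,*

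$$\operatorname{dist}_{\ell_\infty}\big((\langle u,v_i\rangle)_{i\le M},E\big)\le C_0\|u\|\sqrt{\log(eM/m)/m},$$

*where $C_0$ is a universal constant.*

This is the dual form of their bound on Gelfand numbers. That bound gives a subspace of codimension at most $m$ on which $\|\sum a_iv_i\|\le C_0\sqrt{\log(eM/m)/m}\,\|a\|_1$, and $E$ is its orthogonal complement.

### 2.1 Related Work

The closest work is [11]. Applying its construction along $O(\delta^{1-d})$ parallel lines gives $\operatorname{rank}_\delta(\mathcal C_d)=\tilde O(\delta^{-(d-1/3)})$. The $L^2$ widths of ReLU dictionaries studied by Siegel and Xu [19] give the lower bound $\delta^{-2d/3}$. Our exponent therefore improves the upper bound for all $d\ge2$ and the lower bound for all $d\ge4$; see Table 1. Konovalov and Maiorov [15] determined the widths of multivariate convex Lipschitz functions in $L^1$. Lu, Roth and Shi [18] use basis expansions for univariate convex losses and for particular multivariate families.

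| Quantity | Earlier bounds for $d\ge2$ | This paper |
|---|---|---|
| Rank exponent | between $2d/3$ and $d-1/3$ | $\max\{2d/3,d-1\}$ |
| Non-interactive private risk, $N=n\varepsilon^2$ | $\tilde O(N^{-1/(d+1)})$ | $\tilde\Theta(N^{-1/\max\{2,d-1\}})$ |

*Table 1: Comparison with earlier bounds, suppressing logarithms.*

Our upper bound follows the classical scheme of discretizing by scales and applying finite-dimensional widths [14], which already covers $d=1$. Galeev [9] applied this scheme to intersections of smoothness classes. Our lower bound uses a dual witness, as in communication complexity [16], and averages plane waves over directions, as in geometric discrepancy [1]. The usual comparison of rank with factorization norm would give only $\operatorname{rank}_\delta\gtrsim\gamma_\delta^2$. For $d\ge3$ we gain a further factor $\delta^{-2}$ by discarding low frequencies.

Smith, Thakurta and Upadhyay [20] asked whether locally private convex optimization needs interaction, and proved the earlier risk bound in Table 1. Dagan and Feldman [6] proved exponential lower bounds when the dimension grows. Edmonds, Nikolov and Ullman [8] characterized non-interactive private estimation of linear queries by the approximate factorization norm. We adapt their mechanism and their information bound to optimization.

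## 3 Multiscale Structure of Convex Functions

Extend each $f\in\mathcal C_d$ to $\mathbb R^d$ by $f(x)=\min_{y\in B}\{f(y)+\|x-y\|\}$. The extension is convex and 1-Lipschitz. For $j\ge0$, define the grid $\Lambda_j\triangleq2^{-j}\mathbb Z^d\cap[-1,1]^d$ and the hat functions

$$\phi_{j,z}(x)\triangleq\prod_{i=1}^d(1-2^j|x_i-z_i|)_+,\qquad z\in\Lambda_j.$$

For $x\in[-1,1]^d$, the vector $\phi_j(x)\triangleq(\phi_{j,z}(x))_z$ is a probability vector. The multilinear interpolant $I_jf\triangleq\sum_zf(z)\phi_{j,z}$ is thus within $\sqrt d\,2^{-j}$ of $f$ on the cube.

Put $c_0(f)\triangleq f|_{\Lambda_0}$ and $c_j(f)\triangleq(f-I_{j-1}f)|_{\Lambda_j}$ for $j\ge1$. Since $I_jI_{j-1}=I_{j-1}$,

$$I_Jf(x)=\sum_{j=0}^J\langle c_j(f),\phi_j(x)\rangle.\tag{1}$$

**Proposition 1.** *For all $f\in\mathcal C_d$ and $j\ge0$, we have $\|c_j(f)\|\lesssim2^{j(d-3)/2}$.*

The Lipschitz condition alone gives $2^{j(d-2)/2}$. Convexity makes all second differences nonnegative, so their absolute values telescope along lines. This saves a factor $2^{j/2}$ and places the transition at $d=3$.

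**Corollary 1.** *Let $A_J\triangleq\sum_{j=0}^J2^{j(d-3)/2}$ and*

$$u(f)\triangleq\big(2^{-j(d-3)/4}c_j(f)\big)_{j\le J},\qquad v(x)\triangleq\big(2^{j(d-3)/4}\phi_j(x)\big)_{j\le J}.$$

*Then $I_Jf(x)=\langle u(f),v(x)\rangle$, $\|u(f)\|^2\lesssim A_J$ and $\|v(x)\|^2\le A_J$ for all $f\in\mathcal C_d$ and $x\in[-1,1]^d$.*

## 4 Upper Bounds for Convex Functions

**Theorem 2.** *We have $\gamma_\delta(\mathcal C_d)\lesssim\Gamma_d(\delta)$ and*

$$\operatorname{rank}_\delta(\mathcal C_d)\lesssim\begin{cases}r_d(\delta)&d\le2\\ r_d(\delta)\log(1/\delta)&d\ge3.\end{cases}$$

For $d\le2$ we keep the coarse levels of (1) and compress each fine level by Theorem 1. For $d\ge3$ we compress all levels together.

**Remark 1.** For $d\le2$ one may take $J=\infty$ in Corollary 1. All of $\mathcal C_d$ then lies in a ball of the reproducing kernel Hilbert space of a bounded kernel. Theorem 3 shows that no such kernel exists for $d\ge3$.

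## 5 Lower Bounds via Hinges

In more than one dimension, hinges generate only a small part of the cone of convex functions. One might therefore expect their rank to have a smaller exponent. It does not.

**Theorem 3.** *We have $\gamma_\delta(\mathcal H_d)\gtrsim\Gamma_d(\delta)$ and $\operatorname{rank}_\delta(\mathcal H_d)\gtrsim r_d(\delta)$. The same bounds hold for $\mathcal C_d\supset\mathcal H_d$.*

The proof periodizes the hinge and expands it in the offset $b$. The coefficients are plane waves $e^{ik\langle w,x\rangle}$ with amplitude of order $k^{-2}$. An $L^2$ approximation can ignore all frequencies above $\delta^{-2/3}$. A uniform approximation must account for frequencies up to $\delta^{-1}$, because they add in phase along the kink. For $d\ge4$ these highest frequencies determine the rank.

**Remark 2.** By extension and rescaling, the bounds for convex functions hold on any fixed convex body, with constants depending on the body.

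Our methods leave the following question open.

**Question 1.** For $d\ge3$, is the extra factor $\log(1/\delta)$ in Theorem 2 necessary?

## 6 Applications

### 6.1 Sufficient Statistics for Convex Losses

An omnipredictor for regression predicts finitely many expectations of the label and then post-processes them for each loss [11].

Call a bounded Borel map $s:B\to\mathbb R^m$ *$\delta$-sufficient* if the following holds. For every finite family of losses $(f_a)_{a\in\mathcal A}$ in $\mathcal C_d$, there is a rule $\hat a:\mathbb R^m\to\mathcal A$ such that, for all distributions $P$ on $B$,

$$\mathbb E_Pf_{\hat a(\mathbb E_Ps)}\le\min_{a}\mathbb E_Pf_a+\delta.$$

Let $m_d(\delta)$ be the least $m$ for which such a map exists.

**Proposition 2.** $\operatorname{rank}_\delta(\mathcal C_d)-1\le m_d(\delta)\le\operatorname{rank}_{\delta/2}(\mathcal C_d)$.

For example, planar labels require $\Theta(\delta^{-4/3})$ statistics, while a histogram uses $\Theta(\delta^{-2})$.

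### 6.2 Private Optimization Without Interaction

Each of $n$ users holds a loss $f_i\in\mathcal C_d$, drawn independently from an unknown distribution $P$. The goal is to minimize $F\triangleq\mathbb E_Pf$ over $B$.

In a *non-interactive $\varepsilon$-locally private protocol*, user $i$ sends one message, drawn from a kernel $Q_i(\cdot\mid f_i)$ on a standard Borel space. Privacy requires $Q_i(\cdot\mid f)\le e^\varepsilon Q_i(\cdot\mid f')$ for all $f,f'$. The kernels may depend on a public random seed, but not on other messages. A server then outputs $\hat\theta\in B$. Let $\mathcal R_d(n,\varepsilon)$ be the infimum over protocols of $\sup_P\{\mathbb EF(\hat\theta)-\min_BF\}$.

**Theorem 4.** *Let $0<\varepsilon\le1$, and let $N\triangleq n\varepsilon^2$ exceed a constant depending on $d$. Then*

$$\mathcal R_d(n,\varepsilon)\asymp\begin{cases}N^{-1/2}&d\le2\\ \sqrt{(\log N)/N}&d=3\\ N^{-1/(d-1)}&d\ge4.\end{cases}$$

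*The lower bound holds already for the regression losses $|\langle w,\theta\rangle-b|$ with $\|w\|,|b|\le1$.*

With interaction, private gradient descent attains $O(N^{-1/2})$ in every fixed dimension [7, 20]. Non-interactive protocols therefore match this rate exactly when $d\le2$.

In our protocol each user privatizes the vector $u(f_i)$ of Corollary 1. The server samples from a Gibbs distribution of the estimated risk, which avoids the logarithmic cost of estimating $F$ uniformly. For $d=3$ it samples a segment and returns the midpoint.

## 7 Conclusion

The saving over a grid found in [11] persists in every dimension. It is a factor $\delta^{-d/3}$ up to dimension three and a factor $\delta^{-1}$ thereafter, up to logarithms. Besides Question 1, it would be useful to have explicit bases of near-optimal size, since Theorem 1 is probabilistic. We have also not tracked the dependence of the constants on $d$.

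## A Proofs from Section 3

### A.1 Proof of Proposition 1

The case $j=0$ follows from $|f|\le1+\sqrt d$ on the cube. Let $j\ge1$ and $h=2^{-j}$. For $s\in\{-1,0,1\}^d$ put

$$\Delta_s(z)\triangleq f(z+hs)+f(z-hs)-2f(z).$$

Convexity and the Lipschitz condition give $0\le\Delta_s(z)\le2\sqrt d\,h$.

Fix $z\in\Lambda_j$. The value $I_{j-1}f(z)$ is the average of $f(z+hs)$ over those $s$ with $s_i=\pm1$ when $z_i/h$ is odd and $s_i=0$ otherwise. This set of vectors is symmetric, so $-c_j(f)_z$ is an average of numbers $\Delta_s(z)/2$. Hence

$$c_j(f)_z^2\le\tfrac14\max_s\Delta_s(z)^2\lesssim h\sum_{s\ne0}\Delta_s(z).$$

Now fix $s\neq 0$ and split $\Lambda_j$ into maximal progressions with step $hs$. Each ends at a grid point on the boundary of the cube, so there are $\lesssim h^{1-d}$ of them. On a progression from $z'$ to $z''$, the sum of $\Delta_s$ telescopes to

$$[f(z''+hs)-f(z'')]-[f(z')-f(z'-hs)]\le2\sqrt d\,h.$$

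Therefore $\|c_j(f)\|^2\lesssim h\cdot h^{1-d}\cdot h=h^{3-d}$. ∎

### A.2 Proof of Corollary 1

The identity is (1). The norm bounds follow from Proposition 1 and $\|\phi_j(x)\|\le\|\phi_j(x)\|_1=1$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 2

Let $J$ be the least integer with $\sqrt d\,2^{-J}\le\delta/2$. Then $\|f-I_Jf\|_\infty\le\delta/2$ and $A_J\asymp\Gamma_d(\delta)$. Rescaling the factors in Corollary 1 gives $\gamma_\delta(\mathcal C_d)\lesssim\Gamma_d(\delta)$.

For the rank, it suffices to approximate $I_Jf$ within $\delta/2$. We use throughout that $|\langle a,\phi_j(x)\rangle|\le\|a\|_\infty$.

*The case $d\ge3$.* Apply Theorem 1 to the vectors $v(z)/\sqrt{A_J}$ for $z\in\Lambda_J$. Since $f(z)=\langle u(f),v(z)\rangle$ on this grid, we obtain a subspace $E$ of dimension at most $m$ with

$$\operatorname{dist}_{\ell_\infty}(f|_{\Lambda_J},E)\lesssim A_J\sqrt{\log(1/\delta)/m}\qquad\text{for all }f\in\mathcal C_d.$$

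If $m>|\Lambda_J|$, we take $E=\mathbb R^{\Lambda_J}$ instead. The distance is at most $\delta/2$ for some

$$m\lesssim A_J^2\delta^{-2}\log(1/\delta)\asymp r_d(\delta)\log(1/\delta).$$

The space $V=\{\langle a,\phi_J(\cdot)\rangle\mid a\in E\}$ is as required.

*The case $d\le2$.* Fix $j_0\le J$. For $j=j_0+i$ with $1\le i\le J-j_0$, apply Theorem 1 to the standard basis of $\mathbb R^{\Lambda_j}$ with $m_j=\lceil2^{j_0d-i/2}\rceil$. Call the resulting subspace $E_j$. Since $\log(e|\Lambda_j|/m_j)\lesssim i$, Proposition 1 gives

$$\operatorname{dist}_{\ell_\infty}(c_j(f),E_j)\lesssim2^{(j_0+i)(d-3)/2}\,2^{-j_0d/2+i/4}\sqrt i\le2^{-3j_0/2}\,2^{-i/4}\sqrt i.$$

These errors sum to at most $C2^{-3j_0/2}$. Choose the least $j_0$ for which this is at most $\delta/2$. For small $\delta$ we have $j_0\le J$.

Let $V$ be spanned by the functions $\phi_{j_0,z}$ and the functions $\langle a,\phi_j(\cdot)\rangle$ with $a\in E_j$ and $j_0<j\le J$. By (1), $V$ approximates every $I_Jf$ within $\delta/2$. Finally,

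$$\dim V\le|\Lambda_{j_0}|+\sum_jm_j\lesssim2^{j_0d}+J\lesssim\delta^{-2d/3}.\qquad∎$$

## C Proofs from Section 5

For a scalar or vector function $v\in L^2(\mu)$, write $\hat v(\xi)\triangleq\int v(x)e^{-i\langle\xi,x\rangle}d\mu(x)$. We first need a sampling inequality of Plancherel–Pólya type.

**Lemma 1.** *For all $m$ and all $v\in L^2(\mu;\mathbb C^m)$,*

$$\sum_{k\in\mathbb Z\setminus\{0\}}|k|^{d-1}\,\mathbb E_w\|\hat v(kw)\|^2\lesssim\int\|v\|^2d\mu.$$

*Proof.* By summing over coordinates we may assume $m=1$. The left side is $\int|\hat v|^2d\Sigma$, where $\Sigma$ is a constant multiple of surface measure on the spheres of positive integer radius. A unit ball meets at most three of these spheres, each in area $\lesssim1$. So $\Sigma$ gives mass $\lesssim1$ to every unit ball.

Fix a smooth, compactly supported function equal to one on $B$. Multiplying by it does not change $v\mathbf 1_B$, so $\hat v=\chi*\hat v$ for a fixed Schwartz function $\chi$. By Cauchy–Schwarz, $|\hat v|^2\le\|\chi\|_1\,(|\chi|*|\hat v|^2)$. The decay of $\chi$ gives $\sup_{\xi'}\int|\chi(\xi-\xi')|\,d\Sigma(\xi)\lesssim1$. Thus $\int|\hat v|^2d\Sigma\lesssim\int|\hat v(\xi)|^2d\xi$, and Plancherel's theorem finishes the proof. ∎

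Our periodic hinge is the triangle wave

$$\tau(t)\triangleq\frac\pi2-\operatorname{dist}(t,2\pi\mathbb Z)=\sum_{k\in\mathbb Z}\tau_ke^{ikt},$$

where $\tau_k=2/(\pi k^2)$ for odd $k$ and $\tau_k=0$ for even $k$. Below, $a\cdot a'=\sum_i a_ia_i'$ denotes the bilinear product.

**Lemma 2.** *Let $u:\mathbb S^{d-1}\times[-\pi,\pi)\to\mathbb R^m$ and $v:B\to\mathbb R^m$ be bounded Borel maps. Suppose that the residual*

$$r(w,b,x)\triangleq\tau(\langle w,x\rangle-b)-u(w,b)\cdot v(x)$$

*satisfies $|r|\le\eta$. Put $u_k(w)\triangleq\frac1{2\pi}\int_{-\pi}^\pi u(w,b)e^{ikb}db$. Then for every $R_0\ge2$,*

$$\sum_{R_0\le R\le1/(60\eta)}R^{(d-3)/2}\lesssim\Big(\mathbb E_w\sum_{k>R_0}\|u_k(w)\|^2\Big)^{1/2}\Big(\int\|v\|^2d\mu\Big)^{1/2},$$

*where $R$ ranges over powers of two.*

*Proof.* Taking Fourier coefficients in $b$ gives

$$r_k(w,x)\triangleq\frac1{2\pi}\int_{-\pi}^\pi r(w,b,x)e^{ikb}db=\tau_ke^{ik\langle w,x\rangle}-u_k(w)\cdot v(x).\tag{2}$$

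Multiply by $e^{-ik\langle w,x\rangle}$ and integrate in $x$:

$$\tau_k-u_k(w)\cdot\hat v(kw)=\int\frac1{2\pi}\int_{-\pi}^\pi r(w,b,x)\,e^{ik(b-\langle w,x\rangle)}\,db\,d\mu(x).$$

Fix $R$ in the stated range and let $\psi(k)=(1-|k-2R|/R)_+$. The polynomial $\sum_k\psi(k)e^{ikt}$ is $e^{2iRt}$ times a Fejér kernel, so its modulus has mean one. Consequently

$$\Big|\sum_k\psi(k)\big(\tau_k-u_k(w)\cdot\hat v(kw)\big)\Big|\le\eta\le\frac1{60R}.$$

The weights $\psi(k)$ are supported in $R<k<3R$. Since $R$ is even, their sum over odd $k$ is $R/2$. Hence $\sum_k\psi(k)\tau_k\ge1/(9\pi R)\ge1/(30R)$. It follows that, for every $w$,

$$\frac1{60R}\le\sum_{R<k<3R}\|u_k(w)\|\,\|\hat v(kw)\|.$$

Multiply by $R^{(d-1)/2}$, which is at most $k^{(d-1)/2}$ in this range, and sum over $R$. Each $k$ occurs at most twice. Averaging over $w$ gives

$$\sum_RR^{(d-3)/2}\le120\,\mathbb E_w\sum_{k>R_0}\|u_k(w)\|\cdot k^{(d-1)/2}\|\hat v(kw)\|.$$

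Now apply Cauchy–Schwarz and Lemma 1. ∎

### C.1 Proof of Theorem 3

*Reduction to triangle waves.* On $[-1,1]$, the function $t\mapsto\tau(t-b)$ has slopes $\pm1$ and at most one interior kink $b'$. It therefore equals

$$a_1(t+1)_++a_2(1-t)_++a_3(t-b')_+,$$

with $a_2=\tau(-1-b)/2$, $a_1=a_2\pm1$ and $|a_3|\le2$. So $x\mapsto\tau(\langle w,x\rangle-b)$ is a combination of at most three members of $\mathcal H_d$ with $\sum|a_i|\le5$. A $\delta$-approximation of $\mathcal H_d$, in either sense, thus yields a $5\delta$-approximation of these waves.

Partition $B$ into finitely many Borel cells of positive measure and diameter at most $\delta$. Partition the pairs $(w,b)$ into finitely many Borel cells on which $\|w-w'\|+|b-b'|\le\delta$. Replace each argument of the approximation by a fixed representative of its cell. The approximation is now a simple Borel function, with error at most $\eta=7\delta$.

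*Factorization norm.* A factorization of $\mathcal H_d$ with norm $\gamma$ gives maps with $\|u\|\le5\gamma$ and $\|v\|\le1$. They take finitely many values, so we may regard them as $\mathbb R^m$-valued. Parseval's identity gives $\sum_k\|u_k(w)\|^2\le25\gamma^2$. Lemma 2 with $R_0=2$ yields $\Gamma_d(\delta)\lesssim\gamma$.

*Rank.* After the discretization, the approximating space consists of functions constant on cells and has dimension $m\le\operatorname{rank}_\delta(\mathcal H_d)$. Let the coordinates of $v$ be an orthonormal basis of this space in $L^2(\mu)$. Let $u(w,b)$ be the coefficient vector of the approximant to the wave $(w,b)$. Then $\int\|v\|^2d\mu=m$. By orthonormality and (2),

$$\|u_k(w)\|^2=\int|u_k(w)\cdot v|^2d\mu\le2\tau_k^2+2\int|r_k(w,x)|^2d\mu(x).$$

Parseval's identity gives $\sum_k|r_k(w,x)|^2\le\eta^2$. With $R_0=\delta^{-2/3}$ we obtain

$$\sum_{k>R_0}\|u_k(w)\|^2\lesssim R_0^{-3}+\eta^2\lesssim\delta^2.$$

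Lemma 2 now reads

$$\sum_{\delta^{-2/3}\le R\le1/(420\delta)}R^{(d-3)/2}\lesssim\delta\sqrt m.$$

For small $\delta$, the left side has order $\delta^{1-d/3}$ if $d\le2$, order $\log(1/\delta)$ if $d=3$, and order $\delta^{-(d-3)/2}$ if $d\ge4$. In each case $m\gtrsim r_d(\delta)$. ∎

## D Proofs from Section 6

### D.1 Proof of Proposition 2

For the upper bound, let $s$ list a basis of a space that approximates $\mathcal C_d$ within $\delta/2$. Then $\mathbb E_Ps$ determines each $\mathbb E_Pf_a$ within $\delta/2$. Choosing the action with the least estimate loses at most $\delta$.

For the lower bound, let $s$ be $\delta$-sufficient and let $V=\operatorname{span}(1,s_1,\dots,s_m)$. Suppose that some $f\in\mathcal C_d$ has distance greater than $\delta$ from $V$. We may assume $f(0)=0$.

Consider finite sets $X\subset B$ on which restriction of $V$ is injective. The sets $\{g\in V\mid |f-g|\le\delta\text{ on }X\}$ are compact, decrease with $X$, and have empty intersection. So one of them is empty.

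By finite-dimensional duality, there is a signed measure on that $X$ with $\ell_1$ norm one that annihilates $V$ and integrates $f$ to more than $\delta$. It annihilates constants, so it equals $(P-P')/2$ for two distributions $P,P'$. These satisfy $\mathbb E_Ps=\mathbb E_{P'}s$ and $\mathbb E_Pf-\mathbb E_{P'}f>2\delta$.

Take two actions, whose losses are $f$ and the constant $(\mathbb E_Pf+\mathbb E_{P'}f)/2$. Any rule chooses the same action under $P$ and $P'$, and loses more than $\delta$ under one of them. This contradiction shows that $\operatorname{rank}_\delta(\mathcal C_d)\le m+1$. ∎

### D.2 Proof of Theorem 4: Upper Bound

For small $\alpha>0$ define

$$T(\alpha)\triangleq\alpha^{-2}\sum_hh^{3-d},$$

where $h$ ranges over the powers of two in $[\alpha,1/2]$. This has order $\alpha^{-2}$, $\alpha^{-2}\log(1/\alpha)$ or $\alpha^{1-d}$ for $d\le2$, $d=3$ or $d\ge4$, respectively. Here we show that $N\ge CT(\alpha)$ implies $\mathcal R_d\lesssim\alpha$. In Section D.3 we show that $N\le cT(\alpha)$ implies $\mathcal R_d\gtrsim\alpha$. Solving for $\alpha$ then proves the theorem.

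The next lemma combines the localized PAC-Bayesian argument [5] with the near-optimality of Gibbs samples for convex functions [13].

**Lemma 3.** *Let $G$ be continuous and convex on a convex body $K\subset\mathbb R^p$, and let $Z$ be a random continuous function on $K$. Let $\rho$ and $\hat\rho$ have densities proportional to $e^{-G/\alpha}$ and $e^{-(G+Z)/\alpha}$. Then*

$$\mathbb E\int G\,d\hat\rho-\min G\le2\alpha\Big(p\log2+\log\iint\mathbb E\,e^{2(Z(s')-Z(s))/\alpha}\,d\rho(s)\,d\rho(s')\Big).$$

*Proof.* Normalize so that $\alpha=1$ and $\min G=G(s_*)=0$. Let $D=\mathrm{KL}(\hat\rho\|\rho)$. We use the Donsker–Varadhan inequality $\int g\,d\hat\rho\le D+\log\int e^gd\rho$. By Jensen's inequality,

$$D=-\int Z\,d\hat\rho-\log\int e^{-Z}d\rho\le-\int Z\,d\hat\rho+\int Z\,d\rho.$$

Double this inequality. Bound the first term by Donsker–Varadhan with $g=-2Z$, and the second by Jensen's inequality. This gives

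$$D\le\log\int e^{-2Z}d\rho+\log\int e^{2Z}d\rho.$$

By convexity, $G((s+s_*)/2)\le G(s)/2$. A change of variables then gives $\int_Ke^{-G/2}\le2^p\int_Ke^{-G}$. Donsker–Varadhan with $g=G/2$ yields $\int G\,d\hat\rho\le2D+2p\log2$. Take expectations and apply Jensen's inequality to the logarithm. ∎

*The messages.* Use Corollary 1 with the least $J$ such that $\sqrt d\,2^{-J}\le\alpha$. Let $U\asymp\sqrt{A_J}$ bound $\|u(f)\|$, and put $\lambda=\tanh(\varepsilon/2)\asymp\varepsilon$.

We use a Gaussian form of the halfspace randomizer [2, 7]. A user with loss $f$ sends a vector $Y$ whose density with respect to the standard Gaussian measure is

$$y\mapsto 1+\lambda\,\frac{\|u(f)\|}{U}\,\operatorname{sign}\langle y,u(f)\rangle.$$

The ratio of two such densities is at most $(1+\lambda)/(1-\lambda)=e^\varepsilon$, so the message is private. Its mean is $\lambda\sqrt{2/\pi}\,u(f)/U$.

The server forms

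$$\hat u=\frac{U\sqrt{\pi/2}}{\lambda n}\sum_iY_i,\qquad\hat F(x)=\langle\hat u,v(x)\rangle.$$

Then $\mathbb E\hat F=\mathbb E_PI_Jf$, so $|\mathbb E\hat F-F|\le\alpha$ on $B$. The $Y_i$ are independent, and their laws are at most twice the Gaussian measure. Their marginals in unit directions are therefore sub-Gaussian with a universal constant. Hence, for every vector $a$,

$$\mathbb E\exp\langle\hat u-\mathbb E\hat u,a\rangle\le\exp\big(CA_J\|a\|^2/N\big).\tag{3}$$

*The case $d\ne3$.* The server samples $\hat\theta$ with density proportional to $e^{-\hat F/\alpha}$ on $B$. Apply Lemma 3 with $G=F$ and $Z=\hat F-F$. By (3) and $\|v\|^2\le A_J$, the integrand is at most $\exp(4+CA_J^2/(N\alpha^2))$. For $d\ne3$ we have $A_J^2/\alpha^2\asymp T(\alpha)$. So the excess risk is $\lesssim\alpha$ when $N\ge T(\alpha)$.

*The case $d=3$.* Identify $s=(x,y)\in K\triangleq B\times B$ with the segment from $x$ to $y$. Let $G(s)$, $\hat G(s)$, $\bar v(s)$ and $\bar\phi_j(s)$ be the averages of $F$, $\hat F$, $v$ and $\phi_j$ over the segment.

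The server samples $s$ with density proportional to $e^{-\hat G/\alpha}$ and returns its midpoint. The function $G$ is convex, $\min G=\min F$, and the value of $F$ at the midpoint is at most $G(s)$. It thus suffices to bound the double integral in Lemma 3, with $Z=\hat G-G$, by a constant.

For two segments $s,s'$, let $\ell$ be the shorter length and $L$ the diameter of their union. We claim that

$$\|\bar\phi_j(s)-\bar\phi_j(s')\|^2\lesssim\min\{1,\ (2^jL)^2,\ (2^j\ell)^{-1}\}.$$

The first bound holds because both vectors are probability vectors. The second holds because $\phi_j$ is $O(2^j)$-Lipschitz. The third holds because every entry of either probability vector is $\lesssim2^{-j}/\ell$.

The weights in Corollary 1 equal one when $d=3$. Summing over $j$ therefore gives

$$\|\bar v(s)-\bar v(s')\|^2\lesssim1+\log(L/\ell).$$

Here $A_J/\alpha^2\asymp T(\alpha)$. If $N\ge CT(\alpha)$ with $C$ large enough, (3) gives

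$$\mathbb E\,e^{2(Z(s')-Z(s))/\alpha}\lesssim(L/\ell)^{1/4}.$$

It remains to integrate this bound. Let $X_1=(3x+y)/4$ and $X_2=(x+3y)/4$. By convexity,

$$\tfrac12\big(F(X_1)+F(X_2)\big)\le G(x,y)\le\tfrac12\big(F(x)+F(y)\big).$$

Let $\nu$ be the log-concave distribution on $B$ with density proportional to $e^{-F/(2\alpha)}$. The left inequality bounds $e^{-G/\alpha}$ from above, and the right one bounds its integral from below. The map $(x,y)\mapsto(X_1,X_2)$ has determinant $1/8$. So under $\rho$ the law of $(X_1,X_2)$ is at most $8\,\nu\otimes\nu$.

Define $X_3,X_4$ from $s'$ in the same way, and let $W=\max_{i,j}\|X_i-X_j\|$. Then $L\le2W$ and $\ell=2\min\{\|X_1-X_2\|,\|X_3-X_4\|\}$. Taking the $X_i$ now independent with law $\nu$, Cauchy–Schwarz gives

$$\iint(L/\ell)^{1/4}d\rho\,d\rho\le128\,\big(\mathbb E\,W^{1/2}\big)^{1/2}\big(\mathbb E\|X_1-X_2\|^{-1/2}\big)^{1/2}.$$

Let $\sigma^2$ be the largest eigenvalue of the covariance of $\nu$. Then $\mathbb E\,W^{1/2}\lesssim\sigma^{1/2}$. The marginal of $\nu$ along a corresponding eigenvector is log-concave with variance $\sigma^2$, so its density is at most $1/\sigma$ [17, Lemma 5.5]. Thus $\mathbb P(\|X_1-X_2\|\le t)\le2t/\sigma$, which gives $\mathbb E\|X_1-X_2\|^{-1/2}\lesssim\sigma^{-1/2}$. The double integral is therefore $\lesssim1$. ∎

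### D.3 Proof of Theorem 4: Lower Bound

*The instances.* Let $\beta$ be a smooth even function, supported in $(-1,1)$, with $\beta(t)=t^{2d}$ near zero. Let $q$ be a nonzero multiple of $\beta^{(2d+1)}$ with $|q|\le1/2$. Then $q$ is odd and $\int_0^1q\ne0$. Integration by parts shows that $\tilde q(\omega)\triangleq\int q(t)e^{i\omega t}dt$ satisfies

$$|\tilde q(\omega)|\lesssim\min\{|\omega|,|\omega|^{-1}\}^d.\tag{4}$$

For $x\in\frac12B$ and a power of two $h\in[\alpha,1/2]$, define distributions $P^\pm_{h,x}$ as follows. With probability $1-\alpha/h$ the loss is zero. Otherwise it is

$$f_{w,b}(\theta)=|\langle w,\theta\rangle-b|,\qquad b=\langle w,x\rangle+ht.$$

Here $w$ is uniform on the hemisphere $\{w_1>0\}$, and $t$ is independent of $w$ with density $\frac12\pm q$ on $[-1,1]$. Note that $|b|\le1$.

*Separation.* The risks are $F_\pm(\theta)=\alpha\,G_\pm((\theta-x)/h)$, where $G_\pm(y)=\mathbb E_\pm|\langle w,y\rangle-t|$ does not depend on $h$, $x$ or $\alpha$.

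The sum $G_++G_-$ is minimized at $0$, because the two densities of $t$ add up to a constant on $[-1,1]$. On the other hand, $\partial_1G_+(0)=-2\,\mathbb E[w_1]\int_0^1q\ne0$. So there is $y_0\in B$ with $c_1\triangleq G_+(0)-G_+(y_0)>0$. Comparing with the points $x+hy_0$ and $x$ of $B$, we get, for every $\theta$,

$$\big(F_+(\theta)-\min_BF_+\big)+\big(F_-(\theta)-\min_BF_-\big)\ge c_1\alpha.$$

Let $\mathrm{KL}_{h,x}$ be the divergence between the laws of the seed and messages under $P^+_{h,x}$ and $P^-_{h,x}$. If $\mathrm{KL}_{h,x}\le1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. The expected excess risk is then at least $c_1\alpha/4$ under one of the two distributions. It remains to find such a pair $(h,x)$.

*A single bounded test.* For a bounded Borel function $g$ on $\mathcal C_d$, put

$$D_h(x;g)\triangleq\int g\,d(P^+_{h,x}-P^-_{h,x}).$$

We claim that

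$$\sum_hh^{3-d}\int_{\frac12B}D_h(x;g)^2\,d\mu(x)\lesssim\alpha^2\|g\|_\infty^2.\tag{5}$$

Set $g(w,b)=g(f_{w,b})$ when $w_1>0$ and $|b|\le1$, and set it to zero elsewhere on $\mathbb S^{d-1}\times[-\pi,\pi)$. Expand $g(w,b)=\sum_kg_k(w)e^{ikb}$ in $L^2$. Since $\tilde q(0)=0$,

$$D_h(x;g)=\frac{4\alpha}h\,\mathbb E_w\int g(w,\langle w,x\rangle+ht)\,q(t)\,dt=\frac{4\alpha}h\,\mathbb E_w\sum_{k\ne0}g_k(w)\,\tilde q(hk)\,e^{ik\langle w,x\rangle}.$$

Pair this with an arbitrary unit vector of $L^2(\mu)$ supported in $\frac12B$. Cauchy–Schwarz and Lemma 1 give

$$h^{3-d}\int_{\frac12B}D_h(x;g)^2d\mu(x)\lesssim\alpha^2\,\mathbb E_w\sum_{k\ne0}|g_k(w)|^2\,|hk|^{1-d}\,|\tilde q(hk)|^2.$$

By (4), $|hk|^{1-d}|\tilde q(hk)|^2\lesssim\min\{|hk|,|hk|^{-1}\}^2$. The sum of this quantity over dyadic $h$ is bounded uniformly in $k$. Parseval's identity now proves (5).

*The information bound.* Fix the seed and one user's kernel $Q$, and let $Q_0$ be the law of the message when the loss is zero. By privacy, $Q(\cdot\mid f)$ has a jointly measurable density $1+g_y(f)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $Q_0(dy)$. In particular, $\|g_y\|_\infty\le2\varepsilon$.

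Bounding the divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}\big(QP^+_{h,x}\,\big\|\,QP^-_{h,x}\big)\le e^\varepsilon\int D_h(x;g_y)^2\,dQ_0(y).$$

Because the protocol is non-interactive, the messages are independent given the seed. We may therefore sum over users, average over the seed and apply (5):

$$\sum_hh^{3-d}\int_{\frac12B}\mathrm{KL}_{h,x}\,d\mu(x)\lesssim n\varepsilon^2\alpha^2.$$

Since $\sum_hh^{3-d}=\alpha^2T(\alpha)$, some pair $(h,x)$ has $\mathrm{KL}_{h,x}\lesssim N/T(\alpha)$. This is at most $1/2$ when $N\le cT(\alpha)$ with $c$ small enough. ∎
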